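# Doubly Robust Semiparametric Inference without a Convex Loss: Minimax Rates with High-dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider inference about a scalar parameter from a doubly robust estimating function whose two high-dimensional nuisance vectors solve calibration equations, with no convex loss behind those equations. This is the situation with endogenous regressors and in proximal causal inference. For linear working models, we determine the minimax rate, including logarithmic factors. Besides the term familiar from convex problems, which involves only the sparser nuisance vector, the rate contains a term that couples the two vectors. Under identification just sufficient for estimating the sparser vector, bias correction is impossible if the second vector is unrestricted. The product condition of rate double robustness is necessary and sufficient if the second vector is sparse, and a weaker third-order condition replaces it if that vector is also identified. We attain the rate by a sequence of convex programs that refine a generalized Dantzig selector and use neither sparsity level. The resulting confidence intervals cover the calibrated target value even if both working models are misspecified. We also extend the upper bound to nonlinear working models.

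## 1 Introduction

Inference about a scalar $\theta$ in the presence of two high-dimensional nuisance vectors is often based on a doubly robust estimating function $\tau(U;\theta,\alpha,\gamma)$. Ghosh and Tan (2020) obtained Wald intervals from such functions through calibration equations, which set the expected derivatives of $\tau$ in $\alpha$ and $\gamma$ to zero. Their analysis requires each equation to be the gradient of a convex loss, one working model to be correct, and both solutions to have $o(\sqrt n/\log p)$ nonzero entries. They left open the study of a generalized Dantzig selector: a practical algorithm, a theory without convexity, and inference when both models are wrong. They also asked what could be gained by sample splitting.

Convexity typically fails when the two nuisance functions have different arguments, as in instrumental variable and proximal methods. For the main convex problems, it is now known that sparsity of one nuisance vector is enough. One might therefore regard convexity as a computational convenience. We show that dropping it changes what is statistically possible, and we determine by how much.

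Let $\lambda_0=\{\log(np)/n\}^{1/2}$ and let $\alpha$ have $s$ nonzero entries. Suppose that every direction for $\alpha$ of effective sparsity at most $k$ is correlated with a comparably sparse direction for $\gamma$. The usual rates for estimating $\alpha$ hold once $k$ is of order $s$, whereas convexity gives $k=\infty$. The minimax rate for $\theta$ is

$$
n^{-1/2}+s\lambda_0^2+\frac{s\lambda_0\,\varepsilon}{\sqrt k}. \tag{1}
$$

Here $\varepsilon=1$ if $\gamma$ is unrestricted, $\varepsilon=(t\lambda_0^2)^{1/2}$ if $\gamma$ has $t\ge s$ nonzero entries, and $\varepsilon=t\lambda_0^2$ if $\gamma$ is also identified. The result has two parts.

- The last term in (1) is unavoidable already for one coefficient in a Gaussian linear instrumental variable model, with both working models correct.
- One polynomial-time estimator attains (1) without knowing $s$, $t$ or $k$, and without a correct working model. Given $s$, it also yields an honest interval whose length adapts to $\varepsilon$ and $k$.

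**Related work.** In convex problems, sparsity of the second nuisance vector was dispensed with by Javanmard and Montanari (2014), Athey et al. (2018) and Wang and Shah (2020). Bradic, Chernozhukov, Newey and Zhu (2019) and Liu et al. (2023) allow either vector to be the sparse one, and Gu et al. (2026) treat black-box function classes. In the problems they study, the product condition $st\log^2p=o(n)$ of Chernozhukov et al. (2018) and Smucler et al. (2019) is thus unnecessary. Product rates are optimal when the nuisance errors are arbitrary functions (Balakrishnan et al. 2023). Our product lower bound holds within a sparse linear model. The first two terms of (1) are the lower bound of Ren et al. (2015) and Cai and Guo (2017).

Without convexity, the closest works are Gautier and Tsybakov (2011), Neykov et al. (2018) and Belloni et al. (2018). They study Dantzig-type estimators, and the latter two justify bias correction under sparsity or $L_1$ conditions on an inverse Jacobian. Kallus et al. (2021) obtain product-type upper bounds with nonunique nuisance functions. We know of no earlier matching lower bound in this setting.

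Several tools are borrowed. Correcting a residual on successive fresh batches is the golfing scheme of Gross (2011) and Candès and Plan (2011), used here to construct an estimator. Our measure of imbalance is a balancing-weights program as in Zubizarreta (2015). The lower bounds combine the sparse priors of Cai and Guo (2017) and Collier et al. (2017) with the undetectability of many weak instruments (Mikusheva and Sun 2022). One of them also uses moment matching as in Cai and Low (2011) and Carpentier et al. (2021).

## 2 Double robustness and calibration equations

### 2.1 Doubly robust estimation

Let $U_1,\ldots,U_n$ be independent copies of $U$. The working models are $g(X)=\alpha^T\xi$ and $f(W)=\gamma^T\zeta$. Here $X$ and $W$ are possibly different parts of $U$, and $\xi=\xi(X)$ and $\zeta=\zeta(W)$ have dimensions at most $p$. Until Section 4.2, we take $\tau=\varphi-\theta$ with

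$$
\varphi(U;\alpha,\gamma)=S_0+\alpha^TS_g+\gamma^TS_f-S\,(\alpha^T\xi)(\gamma^T\zeta), \tag{2}
$$

where $S_0,S_g,S_f,S$ are known functions of $U$. The scalar $S$ may take either sign. Write
$$
c_g=E(S_g),\qquad c_f=E(S_f),\qquad J=E(S\zeta\xi^T).
$$
The calibration equations are

$$
J\alpha=c_f,\qquad J^T\gamma=c_g. \tag{3}
$$

The matrix $J$ need not be square, symmetric or definite. Call $e(\gamma)=c_g-J^T\gamma$ the *imbalance* of $\gamma$. If $\bar\alpha$ solves the first equation and $\bar\theta=E(S_0)+c_g^T\bar\alpha$, then

$$
E\{\varphi(U;\alpha,\gamma)\}=\bar\theta+e(\gamma)^T(\alpha-\bar\alpha)\quad\text{for all }\alpha,\gamma. \tag{4}
$$

Our estimand is the calibrated value $\bar\theta$. By (4) and double robustness, it equals the true value $\theta^*$ if $\bar\alpha^T\xi$ is the true $g$, or if the model for $f$ is correct. It remains defined when both models are wrong.

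**Example 1.** Let $Y$ be an outcome, $\xi$ a vector of possibly endogenous regressors, and $\zeta$ a vector of instruments. For the first coefficient,
$$
\varphi=\alpha_1+(\gamma^T\zeta)(Y-\alpha^T\xi).
$$
A solution $\gamma$ of (3) plays the role of a row of $J^{-1}$. When the first regressor $Z$ is exogenous, this is the problem associated with the estimating function $\{Y-\theta Z-g(X)\}\{Z-f(W)\}$. It is the partially linear example of Ghosh and Tan (2020), with endogenous controls $X$ instrumented by $W$.

**Example 2.** In proximal causal inference, let $D$ be a binary treatment, and let $X$ and $W$ contain the outcome and treatment proxies respectively. The mean outcome under treatment has the doubly robust function (Cui et al. 2024)
$$
\varphi=g(X)+Df(W)\{Y-g(X)\}.
$$
For $W=X$, this is augmented inverse probability weighting.

### 2.2 Identification without convexity

Write $\|\alpha\|_\xi^2=E(\alpha^T\xi)^2$ and $\|\gamma\|_\zeta^2=E(\gamma^T\zeta)^2$. Let $\psi_2$ and $\psi_1$ indicate the sub-Gaussian and sub-exponential norms. A constant $K\ge1$ is fixed throughout.

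**Assumption 1.**

(i) $E\xi_j^2\le K$ and $E\zeta_j^2\le K$ for all $j$. Every linear combination $L$ of the entries of $(\xi,\zeta)$ satisfies $\|L\|_{\psi_2}\le K(EL^2)^{1/2}$.

(ii) $|S|\le K$ and $\|S_0\|_{\psi_1}\le K$. For all $\alpha$ and $\gamma$, $\|\alpha^TS_g\|_{\psi_1}\le K\|\alpha\|_\xi$ and $\|\gamma^TS_f\|_{\psi_1}\le K\|\gamma\|_\zeta$.

**Definition 1.** The parameter $\alpha$ is *identified to order* $k\in(0,\infty]$ if the following holds for every real $0<m\le k$. Whenever $\|\Delta\|_1\le\sqrt m\,\|\Delta\|_\xi$, there is a vector $w$ with
$$
\|w\|_1\le\sqrt m,\qquad \|w\|_\zeta\le1,\qquad w^TJ\Delta\ge\|\Delta\|_\xi/K .
$$

In Example 1, this says that each sparse combination of regressors has a sparse instrument. It is a prediction-norm version of the sensitivity and sparse singular value conditions of Gautier and Tsybakov (2011) and Belloni et al. (2018). Under Assumption 1 it holds vacuously for $k<1/K$.

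Suppose that $\xi=\zeta$ and $E(S\mid X)\ge1/K$, which up to sign is the curvature condition of Ghosh and Tan (2020). Then $w=\Delta/\|\Delta\|_\xi$ works for every $m$, so $k=\infty$.

**Definition 2.** A *target value* of $\alpha$ is a solution of $J\bar\alpha=c_f$ with $\|\bar\alpha\|_\xi\le K$. It is *$s$-regular* if its support $I$ has at most $s$ elements, $\alpha$ is identified to order $K^2s$, and the compatibility condition holds:
$$
\|\Delta\|_1\le K\sqrt s\,\|\Delta\|_\xi\quad\text{whenever }\|\Delta_{I^c}\|_1\le\|\Delta_I\|_1 .
$$

A regular target is the unique solution of least $L_1$ norm. Indeed, its difference from any solution of no larger norm lies in the above cone and is annihilated by $J$, and hence is zero. We use this solution to define $\bar\theta$. Both definitions apply to $\gamma$ after exchanging $(\xi,J,c_f)$ with $(\zeta,J^T,c_g)$.

## 3 Refined Dantzig estimation

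By (4), the bias is at most $\|e(\hat\gamma)\|_\infty\|\hat\alpha-\bar\alpha\|_1$. A Dantzig selector makes the sample imbalance of order $\lambda_0$. When $\gamma$ is not very sparse, however, overfitting can leave a much larger population imbalance. We measure this excess on fresh data and reduce it by corrections of geometrically decreasing size.

### 3.1 Algorithm

Let $T=\lceil\log_2(1/\lambda_0)\rceil$. From one half of the sample, take disjoint batches $r=1,\ldots,T$ of sizes $n_r=\lfloor 2^{-r-1}n\rfloor$. Put $\lambda_r=\{\log(np)/n_r\}^{1/2}$. The other half, of size $n_0$, is batch $0$.

Write $\tilde E_r$ for the average over batch $r$. Write $J_r$, $e_r(\gamma)$, $\|\cdot\|_{\xi,r}$ and $\|\cdot\|_{\zeta,r}$ for the corresponding sample quantities. Let $A_0,\ldots,A_3$ be tuning constants. For $r=1,2$, define
$$
D_r(z)=\min\big\{(\tilde E_rh^2)^{1/2}:\ \|z-\tilde E_r(h\xi)\|_\infty\le A_r\lambda_0\big\},
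$$
where $h$ ranges over vectors of weights on batch $r$, and an empty minimum is $\infty$. Support functions add under sums of convex sets, so $D_r(z)\le x$ if and only if

$$
z^T\Delta\le A_r\lambda_0\|\Delta\|_1+x\|\Delta\|_{\xi,r}\quad\text{for all }\Delta. \tag{5}
$$

**Algorithm 1** (Refined Dantzig estimation).

*Initial estimation.*

1. Compute $\hat\gamma_1$ by minimizing $\lambda_0\|\gamma\|_1+D_1\{e_1(\gamma)\}$ subject to $\|\gamma\|_{\zeta,1}\le A_0$.
2. Set $z_2=e_2(\hat\gamma_1)$, $w_2=0$, and $\rho_r=2^{3-r}KD_2(z_2)$ for $r\ge3$.

*Refinement.*

3. For $r=3,\ldots,T$, set $z_r=z_{r-1}-J_r^Tw_{r-1}$. Compute $w_r$ by minimizing $\|z_r-J_r^Tw\|_\infty$ subject to
$$
\|w\|_{\zeta,r}\le2\rho_r,\qquad A_3\lambda_r\|w\|_1\le\rho_r .
$$
Denote the minimum by $\hat\mu_r$.
4. Set $\hat\gamma=\hat\gamma_1+\sum_{r=3}^Tw_r$ and $\hat\mu=\hat\mu_T$.

*Final estimation.*

5. Compute $\hat\alpha$ by steps 1–4 with the two roles exchanged. Set $\hat\theta=\tilde E_0\{\varphi(U;\hat\alpha,\hat\gamma)\}$.

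Each optimization is a second-order cone program. If $D_1$ were constrained to be zero, step 1 would be the generalized Dantzig selector with an added norm constraint. If a program has infinite value, we return the zero vector.

### 3.2 Theoretical analysis

The constants $A_0,\ldots,A_3$ are chosen in this order, each sufficiently large given $K$ and its predecessors. The letters $C$ and $C'$ denote constants depending only on these quantities.

Let $2\le s\le t\le\lambda_0^{-2}$ be integers and let $k\ge K^2s$. Define three classes of laws.

- $\mathcal P_1$: Assumption 1 holds, $\alpha$ has an $s$-regular target, and $\alpha$ is identified to order $k$. For this class, set $t=\lfloor\lambda_0^{-2}\rfloor$ and $\varepsilon_1=1$.
- $\mathcal P_2$: the laws in $\mathcal P_1$ for which $\gamma$ has a target with at most $t$ nonzero entries and $\|\bar\gamma\|_2\le K$. Set $\varepsilon_2=(t\lambda_0^2)^{1/2}$.
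- $\mathcal P_3$: the laws in $\mathcal P_1$ for which $\gamma$ has a $t$-regular target. Set $\varepsilon_3=t\lambda_0^2$.

We state the main result first. It follows from Theorems 3 and 4 below.

**Theorem 1.** *Let $n\to\infty$ and $\lambda_0\to0$, and put*
$$
R_j=n^{-1/2}+s\lambda_0^2+s\lambda_0\varepsilon_j/\sqrt k .
$$
*Then $\hat\theta-\bar\theta=O_p(R_j)$ uniformly over $\mathcal P_j$, for $j=1,2,3$. If also $K$ exceeds an absolute constant, $n\le p$, and $t\le p^{1/2-\nu}$ for a fixed $\nu>0$, then $R_j$ is the minimax rate over $\mathcal P_j$.*

The table gives the consequences when $k\asymp s$. Its last column gives the order of identification at which the extra term disappears.

| Second nuisance vector | Rate beyond $n^{-1/2}$ when $k\asymp s$ | Root-$n$ rate when $k\asymp s$, if and only if | Extra term is $O(s\lambda_0^2)$ when |
|---|---|---|---|
| unrestricted | $\sqrt s\,\lambda_0$ | never | $k\gtrsim\lambda_0^{-2}$ |
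| $t$-sparse | $\sqrt{st}\,\lambda_0^2$ | $st\log^2p\lesssim n$ | $k\gtrsim t$ |
| $t$-regular | $s\lambda_0^2+\sqrt s\,t\lambda_0^3$ | $s\log p\lesssim\sqrt n$ and $st^2\log^3p\lesssim n^2$ | $k\gtrsim t^2\lambda_0^2$ |

The rate in the first row is that of the plug-in estimator. In the third row, $t$ can reach $n^{3/4}$ when $s$ is near $\sqrt n$, up to logarithms. The same exponent occurs in a sufficient condition of Bradic, Wager and Zhu (2019) for a convex problem, where it was later removed. Here it is a true limit.

The upper bound rests on control of the population imbalance. Write $\|y\|_*=\sup\{y^T\Delta:\|\Delta\|_\xi\le1\}$.

**Theorem 2.** *Suppose that Assumption 1 holds, $\lambda_0\le1/9$, and $\alpha$ is identified to order $k$. Let $0<\varepsilon\le1$, and let $\gamma^\circ$ be a nonrandom vector with $\|\gamma^\circ\|_\zeta\le K$ such that either*

*(i) $\lambda_0\|\gamma^\circ\|_1+\|e(\gamma^\circ)\|_*\le K\varepsilon$, or*

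*(ii) $\gamma^\circ$ is a $t$-regular target and $t\lambda_0^2\le\varepsilon$.*

*Then, with probability at least $1-C/n$,*

$$
\|e(\hat\gamma)\|_\infty\le\hat\mu+C\lambda_0,\qquad \hat\mu\le C(\lambda_0+\varepsilon/\sqrt k), \tag{6}
$$

$$
\|\hat\gamma-\gamma^\circ\|_1\le C\varepsilon/\lambda_0,\qquad \|\hat\gamma\|_\zeta\le C. \tag{7}
$$

*In case (ii), also $\|\hat\gamma-\gamma^\circ\|_\zeta\le C\sqrt\varepsilon$. The same statements hold for $\hat\alpha$ with the roles exchanged.*

Since $\|c_g\|_*\le K$, condition (i) always holds with $\gamma^\circ=0$ and $\varepsilon=1$. The second equation in (3) need not even have a solution.

In the next result, $E$ acts on a new observation with $(\hat\alpha,\hat\gamma)$ held fixed. Let $V_n$ be the corresponding variance of $\varphi(U;\hat\alpha,\hat\gamma)$, and let $\hat V$ be its sample variance in batch $0$.

**Theorem 3.** *In the setting of Theorem 2, suppose that $\alpha$ has an $s$-regular target with $s\lambda_0^2\le1$. Then*
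$$
\hat\theta-\bar\theta=(\tilde E_0-E)\varphi(U;\hat\alpha,\hat\gamma)+B_n .
$$
*With probability at least $1-C/n$, we have $V_n\le C$ and*

$$
|B_n|\le Cs\lambda_0(\lambda_0+\hat\mu)\le C'\big(s\lambda_0^2+s\lambda_0\varepsilon/\sqrt k\big). \tag{8}
$$

*Moreover, the following hold.*

*(i) For any fixed confidence level, there is a constant $A_4$ such that*
$$
\hat\theta\pm A_4\{n^{-1/2}+s\lambda_0(\lambda_0+\hat\mu)\}
$$
*has at least that level asymptotically, uniformly over these laws.*

*(ii) If the right side of (8) is $o(n^{-1/2})$ and $1/V_n=O_p(1)$, then $(\hat\theta-\bar\theta)/(\hat V/n_0)^{1/2}$ converges in law to $\mathrm N(0,1)$.*

*(iii) If the right side of (8) is $o(n^{-1/2})$ and $\gamma$ has a $t$-regular target with $t\lambda_0^2\to0$, then*
$$
\hat\theta-\bar\theta=\tilde E_0\{\tau(U;\bar\theta,\bar\alpha,\bar\gamma)\}+o_p(n^{-1/2}).
$$
*Exchanging the two halves and averaging gives this expansion with the full-sample mean.*

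**Remark 1.** The interval in (i) is valid whatever $\gamma$ is, and with high probability it has length $O(R_j)$ on each $\mathcal P_j$. This adaptation is possible because $\hat\mu$ is observed. Also, the algorithm is symmetric in $\alpha$ and $\gamma$, so the Wald interval in (ii) does not require knowing which vector is sparser.

**Theorem 4.** *Under all the conditions of Theorem 1, there is $c>0$ such that the following hold for large $n$.*

*(i) Every estimator misses $\bar\theta$ by at least $cR_j$ with probability at least $0.45$ under some law in $\mathcal P_j$. Every interval with coverage $0.9$ over $\mathcal P_j$ has length at least $cR_j$ with probability at least $0.7$ under some such law. This remains true when the class is restricted to Gaussian instances of Example 1 in which both working models are correct.*

*(ii) If the largest eigenvalues of $E(\xi\xi^T)$ and $E(\zeta\zeta^T)$ are further required to be at most $2$, then (i) holds with the last term of $R_j$ divided by $\{\log(np)\}^{3/2}$.*

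**Remark 2.** In the least favorable laws, the controls share a factor with loadings of order $k^{-1/2}$. This factor has about $t$ instruments, each too weak to be found among the candidates. An undetectable $s$-sparse coefficient vector loads $s\lambda_0/\sqrt k$ on the factor, and the factor has correlation of order $\varepsilon_j$ with the regressor of interest. The product of these quantities is the last term in (1). By part (ii), bounding the spectrum of the design can change this term only by logarithms.

## 4 Applications

### 4.1 Linear working models

**Example 3.** Return to Example 1. Suppose that Assumption 1 holds, $\bar\alpha$ is $s$-regular, $\alpha$ is identified to order $k$, and $E\{(Y-\bar\alpha^T\xi)^2\mid\zeta\}\ge1/K$. Then the Wald interval is valid, with length $O_p(n^{-1/2})$, provided that
$$
s\log(np)=o(\sqrt n),\qquad s^2\log(np)=o(k).
$$
No condition is placed on an inverse Jacobian.

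To check the variance condition, note that (6) gives $E(\xi_1\hat\gamma^T\zeta)=1+o_p(1)$. Hence $\|\hat\gamma\|_\zeta$ is bounded away from zero. Since $\|\hat\alpha-\bar\alpha\|_\xi=o_p(1)$, so is $V_n$.

By Theorem 4, for $p\ge n^3$ neither sparsity condition can be relaxed beyond replacing $o$ by $O$. Thus identification to order $s$ suffices for estimation, whereas root-$n$ inference needs order $s^2\log p$.

**Example 4.** Return to Example 2. Suppose that Assumption 1 holds, the two targets are regular with sparsity levels $s\le t$ in either order, and $\varphi(U;\bar\alpha,\bar\gamma)$ has variance bounded away from zero. Theorem 3 gives asymptotic linearity and valid Wald intervals if
$$
s\log(np)=o(\sqrt n),\qquad st^2\log^3(np)=o(n^2).
$$
For $p$ polynomial in $n$, this allows $s=n^{0.4}$ and $t=n^{0.75}$, where the product condition fails. If both bridge models are wrong, the interval still covers $\bar\theta$.

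### 4.2 Nonlinear working models

Now let $\tau=\varphi(U;\eta_g,\eta_f)-\theta$, with linear predictors $\eta_g=\alpha^T\xi$ and $\eta_f=\gamma^T\zeta$. No bilinear form is required. Suppose that Assumption 1(i) holds, and that $\varphi$ and its derivatives in $(\eta_g,\eta_f)$ up to order three are bounded by $K$ on $[-2K,2K]^2$. Subscripts $g$ and $f$ denote these derivatives.

Say that the model for $g$ is correct if there is $\alpha^*$ with $|\alpha^{*T}\xi|\le K-1$ and

$$
E\,\varphi\{U;\alpha^{*T}\xi,v(W)\}=\theta^*\quad\text{for every function }v\text{ with }|v|\le2K. \tag{9}
$$

Let $(\tilde\alpha,\tilde\gamma)$ be initial estimators from an independent sample, regarded as fixed. Let $(\tilde\eta_g,\tilde\eta_f)$ be their linear predictors truncated to $[-K,K]$. Define
$$
\varphi^\sharp(U;a,b)=\varphi+(a^T\xi)\varphi_g+(b^T\zeta)\varphi_f+(a^T\xi)(b^T\zeta)\varphi_{gf},
$$
where the right side is evaluated at $(\tilde\eta_g,\tilde\eta_f)$. This has the form (2), and satisfies Assumption 1 with a larger constant. Let $\hat\theta$ be the output of Algorithm 1 applied to $\varphi^\sharp$, with $K$ enlarged accordingly.

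**Theorem 5.** *Suppose that (9) holds, $\lambda_0\le1/9$, $s\lambda_0^2\le1$, and*
$$
\lambda_0\|\tilde\alpha-\alpha^*\|_1+\|\tilde\alpha-\alpha^*\|_\xi^2\le Ks\lambda_0^2 .
$$
*Suppose that $\varphi^\sharp$ identifies $a$ to order $k\ge s$. Take $\varepsilon=1$, or any $\varepsilon\in(0,1]$ such that*
$$
\lambda_0\|\tilde\gamma-\bar\gamma\|_1+\|\tilde\gamma-\bar\gamma\|_\zeta^2\le K\varepsilon
$$
*for some $\bar\gamma$ with $|\bar\gamma^T\zeta|\le K-1$ and $E\{\xi\varphi_g(U;\alpha^{*T}\xi,\bar\gamma^T\zeta)\}=0$. Then the expansion, the bound (8), and parts (i)–(ii) of Theorem 3 hold with $(\varphi^\sharp,\theta^*)$ in place of $(\varphi,\bar\theta)$.*

The symmetric statement holds for the same estimator when the model for $f$ is correct. Hence the Wald interval is doubly robust.

## 5 Conclusion

For linear working models, the statistical role of a convex calibration loss is to supply identification at every order. Without it, the second nuisance vector enters the minimax rate through the last term of (1), and a refined Dantzig selector attains that rate.

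Some questions remain. The tuning constants depend on $K$, and we have not studied their choice numerically. For nonlinear working models, we assume that $\theta$ enters additively, that one model is correct, and that suitable initial estimators are available. Computing such estimators from general nonmonotone equations is not addressed. Under a bounded spectrum, the logarithmic factor in the last term is undetermined.

---

# Supplementary Material

## I Technical details

### I.1 Probability and duality lemmas

For $\lambda_0\le1/9$, we have $n_r\ge2^{-r-2}n$ and $1/\lambda_0\le2^T\le2/\lambda_0$. Therefore

$$
\lambda_0\le\lambda_r\le2^{1+r/2}\lambda_0\le1\qquad(1\le r\le T). \tag{S1}
$$

**Lemma S1.** *Under Assumption 1, there is $C_0\ge1$ depending only on $K$ such that the following holds for each $r\ge1$. With probability at least $1-C_0/n^2$, for all $\Delta$ and $w$,*

$$
\big|\|\Delta\|_{\xi,r}-\|\Delta\|_\xi\big|\le C_0\lambda_r\|\Delta\|_1,\qquad
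\big|\|w\|_{\zeta,r}-\|w\|_\zeta\big|\le C_0\lambda_r\|w\|_1, \tag{S2}
$$

$$
|w^T(J_r-J)\Delta|\le C_0\lambda_r\big\{\|w\|_1\|\Delta\|_\xi+(\|w\|_\zeta+\lambda_r\|w\|_1)\|\Delta\|_1\big\}. \tag{S3}
$$

*For each $w$ independent of batch $r$, with probability at least $1-C_0/n^2$,*

$$
\|(J_r-J)^Tw\|_\infty\le C_0\lambda_r\|w\|_\zeta,\qquad
\|e_r(w)-e(w)\|_\infty\le C_0\lambda_r(1+\|w\|_\zeta). \tag{S4}
$$

**Proof.** We use the matrix deviation inequality of Liaw et al. (2017). Let $M$ have $N$ independent rows, each with identity second-moment matrix and sub-Gaussian norm at most $K'$. For a bounded set $\mathcal T$, with probability at least $1-2\mathrm e^{-x^2}$,
$$
\sup_{v\in\mathcal T}\big|\|Mv\|_2-\sqrt N\|v\|_2\big|\le CK'^2\{\operatorname{width}(\mathcal T)+x\operatorname{rad}(\mathcal T)\}.
$$
Here width is Gaussian width and $\operatorname{rad}(\mathcal T)=\sup_{v\in\mathcal T}\|v\|_2$.

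Let $\omega=1$ or $\omega=S+2K\in[K,3K]$. Let $\Sigma$ be the second-moment matrix of $\sqrt\omega\,(\xi,\zeta)$. After whitening on the range of $\Sigma$, this vector has sub-Gaussian norm at most $\sqrt3K$. The image of the unit $L_1$ ball under $\Sigma^{1/2}$ has radius at most $C$ and width at most $C\sqrt{\log(2p)}$. Take $x^2=2\log(np)$. By homogeneity, every linear combination $L$ of $(\xi,\zeta)$ whose coefficients have $L_1$ norm $\ell$ satisfies
$$
\big|(\tilde E_r\omega L^2)^{1/2}-(E\omega L^2)^{1/2}\big|\le C\lambda_r\ell .
$$
The choice $\omega=1$ gives (S2). Since $S=(S+2K)-2K$, the two choices together give
$$
|(\tilde E_r-E)SL^2|\le C\lambda_r\ell\{(EL^2)^{1/2}+\lambda_r\ell\}.
$$

For nonzero $w$ and $\Delta$, apply this to
$$
L_\pm=\frac{w^T\zeta}{\|w\|_\zeta+\lambda_r\|w\|_1}\pm\frac{\Delta^T\xi}{\|\Delta\|_\xi+\lambda_r\|\Delta\|_1}.
$$
For both signs, $(EL_\pm^2)^{1/2}+\lambda_r\ell\le2$. Expanding $L_+^2-L_-^2$ gives (S3).

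Finally, $S\xi_jw^T\zeta$ has $\psi_1$ norm at most $C\|w\|_\zeta$, and the entries of $S_g$ have $\psi_1$ norm at most $C$. Bernstein's inequality, $\lambda_r\le1$ and a union bound give (S4). $\square$

Call a vector $y$ *$(\mu,x)$-small* if $y^T\Delta\le\mu\|\Delta\|_1+x\|\Delta\|_\xi$ for every $\Delta$. The next lemma is where the order $k$ enters.

**Lemma S2.** *Suppose that $\alpha$ is identified to order $k$, $y$ is $(\mu,\rho/K)$-small, and $0<m\le k$. Let*
$$
\mathcal W=\{w:\|w\|_\zeta\le\rho,\ \|w\|_1\le\rho\sqrt m\}.
$$
*Then $\min_{w\in\mathcal W}\|y-J^Tw\|_\infty\le\mu+\rho/\sqrt m$.*

**Proof.** By the minimax theorem, the minimum equals
$$
\max_{\|\Delta\|_1\le1}\Big(y^T\Delta-\max_{w\in\mathcal W}w^TJ\Delta\Big).
$$
If $\|\Delta\|_1\le\sqrt m\|\Delta\|_\xi$, the inner maximum is at least $\rho\|\Delta\|_\xi/K$, so the bracket is at most $\mu$. Otherwise $\|\Delta\|_\xi<m^{-1/2}$, and the inner maximum is nonnegative. $\square$

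### I.2 Proof of Theorem 2

We work on the event where (S2)–(S3) hold in every batch and (S4) holds for the vectors to which it is applied below. There are at most two such vectors per batch, each determined by earlier batches. Since $T\le C\log n$, this event has probability at least $1-C/n$.

*Initial estimator.* Put $\varepsilon^\circ=\|e(\gamma^\circ)\|_*$. In both cases, $\varepsilon^\circ\le K\varepsilon$ and $\lambda_0\|\gamma^\circ\|_1\le K^2$. In case (ii), the latter bound follows from compatibility applied to $\gamma^\circ$ itself.

By (S2), $\gamma^\circ$ is feasible in step 1 when $A_0$ is large. By (S4) and (S2),
$$
e_1(\gamma^\circ)^T\Delta\le C\lambda_0\|\Delta\|_1+\varepsilon^\circ\|\Delta\|_{\xi,1},
$$
with $C$ depending only on $K$. Hence $D_1\{e_1(\gamma^\circ)\}\le\varepsilon^\circ$ by (5), when $A_1$ is large. Writing $\hat D=D_1\{e_1(\hat\gamma_1)\}$, we obtain

$$
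\lambda_0\|\hat\gamma_1\|_1+\hat D\le\lambda_0\|\gamma^\circ\|_1+\varepsilon^\circ\le C. \tag{S5}
$$

Put $v=\hat\gamma_1-\gamma^\circ$. By (S5), (S2) and the constraint in step 1,
$$
\|v\|_\zeta+\lambda_0\|v\|_1\le C,\qquad \hat D\le\varepsilon^\circ+\lambda_0\|v\|_1 .
$$
Now decompose
$$
e(\hat\gamma_1)=e_1(\hat\gamma_1)+\{e(\gamma^\circ)-e_1(\gamma^\circ)\}+(J_1-J)^Tv .
$$
Apply (5) and (S2) to the first term, (S4) to the second, and (S3) to the third. This shows that

$$
e(\hat\gamma_1)\ \text{is}\ \big(C\lambda_0,\ C(\varepsilon^\circ+\lambda_0\|v\|_1)\big)\text{-small}. \tag{S6}
$$

In case (i), (S5) gives $\lambda_0\|v\|_1\le2K\varepsilon$.

In case (ii), $\varepsilon^\circ=0$, so $\|\hat\gamma_1\|_1\le\|\gamma^\circ\|_1$. Thus $v$ lies in the compatibility cone and $\|v\|_1\le K\sqrt t\|v\|_\zeta$. Identification of $\gamma$ to order $K^2t$ provides $\Delta$ with $\|\Delta\|_1\le K\sqrt t$, $\|\Delta\|_\xi\le1$ and $v^TJ\Delta\ge\|v\|_\zeta/K$. Since $J^Tv=-e(\hat\gamma_1)$, (S6) yields
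$$
\|v\|_\zeta\le C\lambda_0\sqrt t\,(1+\|v\|_\zeta)\le C'\lambda_0\sqrt t .
$$
Hence $\lambda_0\|v\|_1\le Ct\lambda_0^2$.

In both cases, therefore, $\|v\|_1\le C\varepsilon/\lambda_0$ and $e(\hat\gamma_1)$ is $(C\lambda_0,C\varepsilon)$-small.

*Measured imbalance.* By (S4), $\|z_2-e(\hat\gamma_1)\|_\infty\le C\lambda_0$. Then (S2) and (5) give $D_2(z_2)\le C\varepsilon$ when $A_2$ is large. Using (S1),

$$
\sum_{r=3}^T\rho_r\le C\varepsilon,\qquad \sum_{r=3}^T\rho_r\lambda_r\le C\lambda_0,\qquad \rho_T\le C\lambda_0 . \tag{S7}
$$

Conversely, (5) and (S2) show that $z_2$ is $(\mu_2,\rho_3/K)$-small, with $\mu_2=C\lambda_0$.

*Refinement.* Take $A_3\ge2KC_0$. By (S2), every vector feasible in round $r$ satisfies $\|w\|_\zeta\le3\rho_r$. Define $y_r=z_r-J^Tw_r$. Then $y_2=z_2$ and

$$
z_r=y_{r-1}-(J_r-J)^Tw_{r-1}. \tag{S8}
$$

For $r\ge3$, put $\mu_r=\hat\mu_r+4C_0\lambda_r\rho_r$. We have
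$$
y_r=(z_r-J_r^Tw_r)+(J_r-J)^Tw_r .
$$
By (S3) and the constraints on $w_r$, the last term is $(4C_0\lambda_r\rho_r,\ C_0\rho_r/A_3)$-small. Since $C_0\rho_r/A_3\le\rho_{r+1}/K$, the vector $y_r$ is $(\mu_r,\rho_{r+1}/K)$-small for every $r\ge2$.

To bound $\hat\mu_r$, apply Lemma S2 to $y_{r-1}$, with $\rho=\rho_r$ and $m=\min\{k,(A_3\lambda_r)^{-2}\}$. Let $w_r^\circ$ be the minimizer of least Euclidean norm, which depends only on earlier batches. It is feasible in round $r$, because $A_3\lambda_r\|w_r^\circ\|_1\le\rho_r$ and
$$
\|w_r^\circ\|_{\zeta,r}\le\rho_r+C_0\rho_r/A_3\le2\rho_r .
$$
By (S8), and by (S4) applied to $w_{r-1}$ and $w_r^\circ$,
$$
\begin{aligned}
\hat\mu_r&\le\|y_{r-1}-J^Tw_r^\circ\|_\infty+\|(J_r-J)^T(w_{r-1}+w_r^\circ)\|_\infty\\
&\le\mu_{r-1}+\rho_r(k^{-1/2}+A_3\lambda_r)+7C_0\lambda_r\rho_r .
\end{aligned}
$$
Summing over $r$ and using (S7) proves the second inequality in (6).

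Since $\|\Delta\|_\xi\le\sqrt K\|\Delta\|_1$, smallness of $y_T$ and (S7) give $\|y_T\|_\infty\le\hat\mu+C\lambda_0$. Telescoping (S8) gives
$$
e(\hat\gamma)-y_T=\{e(\hat\gamma_1)-z_2\}+\sum_{r=3}^T(J_r-J)^Tw_{r-1}.
$$
By (S4) and (S7), the right side has sup-norm at most $C\lambda_0$. This proves the first inequality in (6).

Finally, $\sum_r\|w_r\|_\zeta\le C\varepsilon$ and $\sum_r\|w_r\|_1\le C\varepsilon/\lambda_0$. Together with the bounds on $v$, these give (7) and the last claim. $\square$

### I.3 Proof of Theorem 3

Apply Theorem 2(ii) to $\hat\alpha$, with $s\lambda_0^2$ in place of $\varepsilon$. The following bounds do not depend on the order to which $\gamma$ is identified:
$$
\|\hat\alpha-\bar\alpha\|_1\le Cs\lambda_0,\qquad \|\hat\alpha-\bar\alpha\|_\xi\le C\sqrt s\,\lambda_0 .
$$
By (4), $B_n=e(\hat\gamma)^T(\hat\alpha-\bar\alpha)$. Hence (6) gives (8).

Since $\|\hat\alpha\|_\xi$ and $\|\hat\gamma\|_\zeta$ are bounded, $\varphi(U;\hat\alpha,\hat\gamma)$ has bounded $\psi_1$ norm given the first half of the sample. Chebyshev's inequality gives (i). The Berry–Esseen theorem, together with Chebyshev's inequality for $\hat V-V_n$, gives (ii).

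In (iii), Assumption 1 bounds the $L_2$ norm of $\varphi(U;\hat\alpha,\hat\gamma)-\varphi(U;\bar\alpha,\bar\gamma)$ by $C(\sqrt s+\sqrt t)\lambda_0=o(1)$. Its centered average over batch $0$ is therefore $o_p(n^{-1/2})$. $\square$

The upper bound in Theorem 1 follows by using Theorem 2(i) with $\gamma^\circ=0$ for $\mathcal P_1$, Theorem 2(i) with $\gamma^\circ=\bar\gamma$ for $\mathcal P_2$, and Theorem 2(ii) for $\mathcal P_3$.

### I.4 Proof of Theorem 4

Suppose that two priors on the class give sets of values of $\bar\theta$ at distance at least $d$, and that the two mixture laws of the sample are within $0.1$ in total variation. Then any estimator errs by at least $d/2$ with probability at least $0.45$ under one mixture. An interval with coverage $0.9$ meets both sets with probability at least $0.7$ under the first mixture.

It therefore suffices to construct such priors for each term of $R_j$. We need only consider $j=2,3$, because $\mathcal P_1$ contains $\mathcal P_2$ with $t=\lfloor\lambda_0^{-2}\rfloor$. Throughout, $a>0$ is a sufficiently small constant depending on $\nu$.

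**Lemma S3.** *Let $O$ and $N$ be standard normal vectors that are jointly Gaussian with $\operatorname{cov}(N,O)=M$. Let $M$ be random, of rank at most $3$, with rows of norm at most $Ca\lambda_0$. Suppose that its nonzero rows lie in at most $2t$ positions, drawn independently and uniformly from disjoint groups of size at least $p/(8t)$. Then the mixture law of $n$ observations is within $o(1)$ in total variation of the law with $M=0$.*

**Proof.** Consider centered Gaussian laws with covariances $I+B$ and $I+B'$, where $B$ and $B'$ have operator norms at most $1/2$. Direct integration shows that the product of their likelihood ratios has mean $\det(I-BB')^{-1/2}$ under $\mathrm N(0,I)$. Here this equals $\det(I-M^TM')^{-1}$.

Let $M'$ be an independent copy of $M$, and let $Q$ count their common positions. The operator norm of $M^TM'$ is at most $Ca^2\lambda_0^2Q\le1/2$. Since $n\le p$,
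$$
\det(I-M^TM')^{-n}\le\exp\{C'a^2Q\log(np)\}\le p^{\nu Q}.
$$
The variable $Q$ is a sum of at most $2t$ independent Bernoulli variables with means at most $8t/p$. Hence
$$
1+\chi^2\le\exp(16t^2p^{\nu-1})\le\exp(16p^{-\nu})\to1.\qquad\square
$$

*The design.* Let $q=\lfloor(p-1)/2\rfloor$. Let $(Z,V,Y,G,H)$ be centered Gaussian with unit variances, where $Z,V,Y$ are scalars and $(G,H)\sim\mathrm N(0,I_{2q})$. For a number $0\le b\le1/(4\sqrt k)$, put
$$
X=G+bV\mathbf 1,\qquad \zeta=(Z,G,H),\qquad
\xi=\begin{cases}(Z,X),&j=2,\\ (Z,X,H),&j=3.\end{cases}
$$
The estimand is the coefficient of $Z$ in Example 1.

In each of the next three constructions, the covariance of $(Z,V,Y,G,H)$ is within $Ca\le1/2$ of the identity in operator norm. Hence $\|\Delta\|_\xi^2\ge\|\Delta\|_2^2/2$ and $\|w\|_\zeta^2\ge\|w\|_2^2/2$. Assumption 1 and both compatibility conditions then hold when $K$ exceeds an absolute constant.

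To check identification of $\alpha$, let $\|\Delta\|_\xi=1$ and $\|\Delta\|_1\le\sqrt m\le\sqrt k$. Let $w=\Delta$, padded by zeros when $j=2$. Then $\Delta^T\xi-w^T\zeta=b(\mathbf 1^T\Delta_X)V$ has $L_2$ norm at most $1/4$. Thus $w/2$ satisfies Definition 1 for $K\ge4$.

For $j=3$, we also check identification of $\gamma$. Let $\|w\|_\zeta=1$ and $\|w\|_1\le\sqrt m$, with $m\le q/4$. Obtain $\Delta$ from $w$ by subtracting from the $G$ block its average. Then $\|\Delta\|_1\le2\sqrt m$, and $\Delta^T\xi-w^T\zeta$ has $L_2$ norm $|\mathbf 1^Tw_G|/\sqrt q\le1/2$. Thus $\Delta/2$ has the required properties for $K\ge4$. For large $n$, $q/4\ge K^2t$.

It remains to specify the covariances and the targets. Unspecified covariances are zero. In every case, $Y-\bar\alpha^T\xi$ is uncorrelated with the instruments, and $\bar\gamma^T\zeta$ is uncorrelated with the regressors other than $Z$. By normality, these are conditional mean restrictions, so both working models are correct.

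*The term $n^{-1/2}$.* Take $b=0$ and $\operatorname{cov}(Y,Z)=\theta\in\{0,a/\sqrt n\}$. Both targets are supported on $Z$, and $\bar\theta=\theta$. By Pinsker's inequality, the two sample laws are within $a$ in total variation.

*The term $s\lambda_0^2$.* Form $s-1$ disjoint groups of $\lfloor q/(s-1)\rfloor$ coordinates. Let $u\in\mathbb R^q$ equal $a\lambda_0$ at one uniformly chosen position in each group, and zero elsewhere. Take $b=0$ and
$$
\theta=-\|u\|_2^2,\qquad \operatorname{cov}(G,Z)=u,\qquad \operatorname{cov}(G,Y)=(1+\theta)u .
$$
Then $Y-\theta Z-u^TX$ is uncorrelated with $\zeta$, and
$$
\bar\gamma^T\zeta=(Z-u^TG)/(1-\|u\|_2^2).
$$
Both targets are $s$-sparse and have bounded norms. Apply Lemma S3 with $O=(Z,V,Y)$ and $N=(G,H)$. The mixture is within $o(1)$ of the law under which all variables are independent and $\bar\theta=0$. The separation is $a^2(s-1)\lambda_0^2$.

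*The term $s\lambda_0\varepsilon_j/\sqrt k$.* Assume $k<\infty$ and take $b=1/(4\sqrt k)$. Draw $u$ as above. Independently draw $\pi$ in the same way, with $t-1$ nonzero entries. The numbers
$$
\varrho=\|\pi\|_2=a\lambda_0\sqrt{t-1},\qquad \delta=b\mathbf 1^Tu=ab\lambda_0(s-1)
$$
are nonrandom and at most $a$. Set $(\omega,\chi)=(\varrho,0)$ if $j=2$, and $(\omega,\chi)=(\varrho^2,1)$ if $j=3$. Thus $\omega\asymp\varepsilon_j$. Specify

$$
\operatorname{cov}(Z,V)=\omega,\qquad \operatorname{cov}(H,V)=\pi,\qquad \operatorname{cov}(H,Z)=\chi\pi . \tag{S9}
$$

For $\sigma\in\{0,1\}$, put $\theta_\sigma=-\sigma\delta\omega$ and
$$
\operatorname{cov}(G,Y)=\sigma u,\qquad \operatorname{cov}(H,Y)=(\chi\theta_\sigma+\sigma\delta)\pi .
$$
The residual
$$
Y-\theta_\sigma Z-\sigma u^TX=Y-\theta_\sigma Z-\sigma u^TG-\sigma\delta V
$$
has zero covariance with each of $Z$, $G$ and $H$. Hence $\bar\alpha$ is $s$-sparse and $\bar\theta=\theta_\sigma$.

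Next let $F=Z-\omega\varrho^{-2}\pi^TH$. It is uncorrelated with $V$ and $G$, and also with $H$ when $j=3$. Moreover, $\operatorname{cov}(F,Z)=1-\chi\omega$. Hence $\bar\gamma^T\zeta=F/(1-\chi\omega)$ defines a target with $t$ nonzero entries and $\|\bar\gamma\|_2\le2$. All these laws therefore belong to $\mathcal P_j$.

The law of $(Z,V,Y)$ is the same for all $\sigma$, $u$ and $\pi$. Let $O$ be its whitened version and let $N=(G,H)$. By Lemma S3, the mixtures for $\sigma=0$ and $\sigma=1$ are within $o(1)$ of one common law. The separation is $\delta\omega\asymp s\lambda_0\varepsilon_j/\sqrt k$. This proves (i).

*Bounded spectrum.* The first two constructions already satisfy the eigenvalue bound. Put $L=\lceil2\log(np)\rceil$. We need a separation of order $s\varepsilon_j/(L\sqrt{kn})$.

If $s\le200L\sqrt k$, this quantity is $O(n^{-1/2})$ and there is nothing to prove. Otherwise, $k<s^2$ and $\sqrt s>200L$. In particular, $\ell=\lceil16k\rceil\le q$ for large $n$. Set
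$$
A=a/\sqrt n,\qquad \kappa=s/(4\ell),\qquad x_0=\kappa A/(2L).
$$

By Bernstein's polynomial inequality, a polynomial $h$ of degree at most $L$ satisfies $|h'|\le(2L/A)\sup_{[-A,A]}|h|$ on $[-A/2,A/2]$. Hence the functional $h\mapsto h(0)-h(-x_0)$ has norm at most $\kappa$ on these polynomials. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\nu_+-\nu_-$ on $[-A,A]$ whose two parts have equal masses, at most $\kappa/2$.

Add a unit mass at $0$ to $\nu_-$, and a unit mass at $-x_0$ to $\nu_+$. The resulting measures share their moments of orders $0,\ldots,L$. Add to both a mass $\kappa/2$ at the point of $[-A,A]$ that makes the first moment zero, and normalize. This gives mean-zero laws $\Pi_0$ and $\Pi_1$ with $L$ equal moments, variance at most $\kappa A^2$, and
$$
\Pi_\sigma(\{-\sigma x_0\})\ge1-\kappa .
$$

Draw $\beta\in\mathbb R^\ell$ with independent entries from $\Pi_\sigma$. By Chebyshev's inequality, with probability at least $1-4/s-256L^2/s\ge0.98$,

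$$
\beta+\sigma x_0\mathbf 1\ \text{has at most }s/2\text{ nonzero entries},\qquad |\mathbf 1^T\beta|/\ell\le x_0/4 . \tag{S10}
$$

Condition the prior on this event. Put $P=I_\ell-\mathbf 1\mathbf 1^T/\ell$, so that $\|P\beta\|_2^2\le2a^2$.

Now let $G=P(\beta Y+\mathcal E)$, where $Y\sim\mathrm N(0,1)$ and $\mathcal E\sim\mathrm N(0,I_\ell)$ are independent of each other and of $(Z,V)$. Take $b=\ell^{-1/2}$ and define $X,\xi,\zeta$ as before. Put
$$
u=\frac{\beta+\sigma x_0\mathbf 1}{1+\|P\beta\|_2^2},\qquad \delta=b\mathbf 1^Tu,\qquad \theta=-\delta\omega .
$$
Keep (S9) and $H\sim\mathrm N(0,I_q)$. Take $\operatorname{cov}(H,G)=0$ and $\operatorname{cov}(H,Y)=(\chi\theta+\delta)\pi$. On its range, the joint covariance is again within $Ca$ of the identity.

Since $\operatorname{var}(G)u=P\beta=\operatorname{cov}(G,Y)$, the residual $Y-\theta Z-u^TX$ is uncorrelated with $\zeta$. Thus $\bar\theta=\theta$ and $\bar\alpha$ is $s$-sparse. The target $\bar\gamma$ is unchanged.

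The eigenvalues of $E(\xi\xi^T)$ lie in $[1/2,2]$, and those of $E(\zeta\zeta^T)$ are at most $2$. Identification of $\alpha$ holds as before, because $b\le1/(4\sqrt k)$. For $j=3$, $\gamma$ is identified to every order, because $w_G^TG=(Pw_G)^TX$ and $\|Pw_G\|_1\le2\|w_G\|_1$. Compatibility for $\bar\gamma$ holds because its support lies in the $(Z,H)$ coordinates and $\|w\|_\zeta^2\ge\|(w_Z,w_H)\|_2^2/2$.

By (S10), $|\delta|\le\sqrt\ell\,x_0/4$ when $\sigma=0$, and $\delta\ge\sqrt\ell\,x_0/2$ when $\sigma=1$. The separation is therefore at least
$$
\omega\sqrt\ell\,x_0/4\asymp s\varepsilon_j/(L\sqrt{kn}).
$$

It remains to compare the mixtures. For fixed $\beta$, apply Lemma S3 with $N=H$, and with $O$ equal to $(Z,V,Y,G)$ whitened on its range. The matrix $M$ has rank one. Thus, at a cost $o(1)$ uniformly in $\beta$, we may take $H$ independent of the other variables. Removing the conditioning in (S10) then costs at most $0.02$ for each prior.

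The sample now depends on $\beta$ only through $\beta Y_i+\mathcal E_i$, $i=1,\ldots,n$. Condition on the $Y_i$, with $\sum_iY_i^2\le2n$, an event of probability tending to one. Sufficiency reduces the problem to $\ell$ independent normal variables with unit variance and means $\beta_l(\sum_iY_i^2)^{1/2}\in[-1/2,1/2]$. The two mixing laws have $L$ equal moments. By the Hermite expansion, the total variation distance for one coordinate is at most
$$
\tfrac12\Big\{\sum_{i>L}(2\cdot2^{-i})^2/i!\Big\}^{1/2}\le2^{-L}.
$$
Since $\ell2^{-L}\to0$, the two original mixtures are within $0.04+o(1)$. This proves (ii). $\square$

### I.5 Proof of Theorem 5

Put $a^\circ=\alpha^*-\tilde\alpha$, $x=a^{\circ T}\xi$ and $\eta_g^*=\alpha^{*T}\xi$. Truncation acts only when $|x|>1$. Hence
$$
|\eta_g^*-\tilde\eta_g|\le|x|,\qquad |\eta_g^*-\tilde\eta_g-x|\le x^2 .
$$
By Taylor's theorem,
$$
\varphi+x\varphi_g=\varphi(U;\eta_g^*,\tilde\eta_f)+O(x^2),\qquad
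\varphi_f+x\varphi_{gf}=\varphi_f(U;\eta_g^*,\tilde\eta_f)+O(x^2).
$$
By (9), $E\varphi(U;\eta_g^*,\tilde\eta_f)=\theta^*$. Differentiating (9) in bounded directions gives $E\{\varphi_f(U;\eta_g^*,\tilde\eta_f)\mid W\}=0$.

Let $c_f$, $J$ and $e$ now refer to $\varphi^\sharp$. The Cauchy–Schwarz inequality and Assumption 1(i) give, for every $b$,

$$
|E\varphi^\sharp(U;a^\circ,b)-\theta^*|\le Cs\lambda_0^2(1+\|b\|_\zeta),\qquad
|b^T(c_f-Ja^\circ)|\le Cs\lambda_0^2\|b\|_\zeta . \tag{S11}
$$

By the second inequality, Theorem 2(i) applies to $\hat a$ with comparison vector $a^\circ$. Thus $\|\hat a-a^\circ\|_1\le Cs\lambda_0$ and $\|\hat a\|_\xi\le C$.

If $\bar\gamma$ is used, put $b^\circ=\bar\gamma-\tilde\gamma$ and $y=b^{\circ T}\zeta$. The same expansion gives
$$
\varphi_g+y\varphi_{gf}=\varphi_g(U;\eta_g^*,\bar\gamma^T\zeta)+O(|x|+y^2).
$$
Hence $\|e(b^\circ)\|_*\le C(\varepsilon+\sqrt s\lambda_0)$. Apply Theorem 2(i) with comparison vector $b^\circ$ if $\varepsilon+\sqrt s\lambda_0\le1$, and with the zero vector otherwise. Since $k\ge s$, in either case
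$$
\|e(\hat b)\|_\infty\le\hat\mu+C\lambda_0,\qquad \hat\mu\le C(\lambda_0+\varepsilon/\sqrt k),\qquad \|\hat b\|_\zeta\le C .
$$

Finally,
$$
E\varphi^\sharp(U;\hat a,\hat b)=E\varphi^\sharp(U;a^\circ,\hat b)+e(\hat b)^T(\hat a-a^\circ).
$$
Together with (S11), this proves (8). The remaining statements follow as in Section I.3. $\square$
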